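# Multilayer Lookahead Selects the Nearest Minimizer: a Phase Transition at $\alpha k=1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilayer Lookahead nests the Lookahead optimizer $n$ times. Its implicit regularizer is known to first order in the learning rate, but for the parameters used in practice that expansion blows up with $n$. We ask which minimizer the method selects as its depth grows. On smooth convex interpolation problems, where SGD has no regularizer that describes its choice, we show that the answer is the minimizer closest to the initialization. This holds for all such problems if and only if an explicit series diverges. For identical layers with synchronization parameter $\alpha<1$ and $k$ inner steps, the condition is $\alpha k\ge1$. Under quadratic growth, the worst-case distance to the closest minimizer is $\Theta(1)$ below this threshold, $\Theta(n^{-1/2})$ at it, and exponentially small above it, with an exponent that we find exactly. We also prove a sharp local version for non-convex losses.

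## 1 INTRODUCTION

An overparameterized model fits its data in many ways, and the optimizer chooses among them. For least squares, SGD chooses the solution closest to the initialization. For other losses this fails, even under convexity. Suggala et al. (2018) gave a counterexample for gradient flow. Dauber et al. (2020) showed that no reasonable problem-independent regularizer describes the output of gradient descent on smooth convex losses. Vardi and Shamir (2021) proved a similar impossibility for a single ReLU neuron.

Lookahead (Zhang et al., 2019) runs an inner optimizer for $k$ steps and keeps a fraction $\alpha$ of the displacement. Chavdarova et al. (2020) nested it twice, and Pushkin and Barba (2021) introduced *Multilayer Lookahead* with any number of layers. Pushkin and Barba showed by backward error analysis that each layer strengthens an implicit regularization term. Other work studies the stability of one-layer Lookahead (Zhou et al., 2021; Li and Lei, 2025) or its convergence as a fixed-point iteration (Pethick et al., 2023).

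If every layer regularizes more, it is natural to ask *what the regularization converges to*. To our knowledge this question has not been studied. The first-order expansion cannot answer it, because its coefficient diverges with the depth. Quadratic models cannot answer it either, because there all depths select the same point.

We prove four results.

1) We characterize the parameter sequences for which Multilayer Lookahead around SGD selects the nearest minimizer, in the limit of large depth, on every smooth convex interpolation problem (Theorem 1).

2) Under quadratic growth, we give a dimension-free bound at every finite depth (Theorem 2).

3) For identical layers, we find the worst-case rate in each of the regimes $\alpha k<1$, $\alpha k=1$ and $\alpha k>1$ (Theorem 3).

4) We extend the selection property to non-convex losses near a manifold of minimizers (Theorem 4).

None of these results requires the learning rate to tend to zero.

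## 2 METHOD

Fix parameters $\alpha_j\in(0,1]$ and integers $k_j\ge1$ for $j\ge1$, with layer 1 innermost. A *$0$-block* is one step $x\mapsto x^+$ of the inner optimizer. A *$j$-block* started at $x$ runs $k_j$ consecutive $(j-1)$-blocks, reaches a point $x'$, and returns
$$(1-\alpha_j)x+\alpha_jx'.$$
Lookahead with $n$ layers repeats $n$-blocks, called *rounds*, and produces outer weights $y_0=x_0,y_1,y_2,\dots$ By *identical layers* we mean $\alpha_j=\alpha\in(0,1)$ and $k_j=k\ge2$ for all $j$.

Put $\beta_j=\alpha_1\cdots\alpha_j$ and $K_j=k_1\cdots k_j$, with $\beta_0=K_0=1$. Let $x_t$ be the starting point of inner step number $t\ge0$, and let $x_t^+$ be its result before any synchronization. Write
$$t=\sum_{j=0}^n t_jK_j,\qquad 0\le t_j<k_{j+1}\quad(j<n).$$
Then $x_t$ is obtained from $x_0$ by $t_n$ blocks of level $n$, followed by $t_{n-1}$ blocks of level $n-1$, and so on down to level $0$.

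We associate a branching process with the method. Inside a $j$-block, itself included, keep each $i$-block ($i\ge1$) independently with probability $\alpha_i$, and otherwise delete it with all its contents. Let $Z_j$ count the surviving inner steps. Then $\mathbb EZ_j=\beta_jK_j$, and $\pi_j=\Pr(Z_j>0)$ satisfies
$$\pi_0=1,\qquad \pi_j=\alpha_j\big(1-(1-\pi_{j-1})^{k_j}\big).$$
For $\rho\in(0,1)$, the numbers $\rho_j=\mathbb E\rho^{Z_j}$ satisfy
$$\rho_0=\rho,\qquad \rho_j=1-\alpha_j+\alpha_j\rho_{j-1}^{k_j}.$$
Finally, set $w_t(\rho)=\prod_{j=0}^n\rho_j^{t_j}$ and
$$V_{n,p}(\rho)=\beta_n\sum_{t<K_n}w_t^p=\prod_{j=1}^n\Big(\alpha_j\sum_{i=0}^{k_j-1}\rho_{j-1}^{ip}\Big),\qquad W_{n,p}(\rho)=\beta_n\sum_{t\ge0}w_t^p=\frac{V_{n,p}(\rho)}{1-\rho_n^p}. \tag{1}$$

## 3 CONVERGENCE ANALYSIS

Except in Section 4.4, we consider a *smooth convex interpolation problem*. The loss is $f=\frac1m\sum_{i=1}^m f_i$ on $\mathbb R^N$. Each $f_i\ge0$ is convex and $L$-smooth, and $\mathcal C=\{f=0\}$ is nonempty. The inner optimizer is SGD,
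$$x^+=x-\gamma\nabla f_i(x),\qquad 0<\gamma\le1/L,$$
with independent uniform indices $i$. The case $m=1$ is gradient descent.

Let $P$ be the projection onto the closed convex set $\mathcal C$. Put $d(x)=\|x-Px\|$, $x^*=Px_0$ and $D=d(x_0)$, and assume $D>0$. Some results also assume *quadratic growth*, with $0<\nu<L$:
$$f(x)\ge\tfrac\nu2\,d(x)^2\quad\text{for all }x. \tag{2}$$

**Claim 1.** For every depth $n$, the outer weights converge almost surely to a point $y^{(n)}\in\mathcal C$, and $\|y^{(n)}-x^*\|\le D$.

We study the *selection error*
$$B_n=\mathbb E\|y^{(n)}-x^*\|.$$
All proofs are in Appendix A.

## 4 IMPLICIT BIAS ANALYSIS

### 4.1 Previous Results

Following Smith et al. (2021), Pushkin and Barba (2021, Theorem 3) showed that the mean iterate after one shuffled epoch follows the gradient flow of
$$f+\frac{\gamma\beta_n}{4}AN-\frac{\gamma c_n}{4}AI+O(\gamma^2),\qquad c_n=\sum_{j=1}^n(1-\alpha_j)\beta_{j-1}(K_j-1). \tag{3}$$
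Here $AN$ is the mean squared norm of a mini-batch gradient, and $AI$ is the mean inner product of two of them. For identical layers with $\alpha k>1$, the coefficient $c_n$ grows like $(\alpha k)^n$. Every layer in their experiments has $\alpha_jk_j\ge1.5$.

For the limit point, the standard guarantee is the one in Claim 1. It gives $\|y^{(n)}-x_0\|\le2D$, by the same argument as the factor-two theorem of Vardi and Shamir (2021). Oymak and Soltanolkotabi (2019) proved related constant-factor bounds for gradient descent on nonlinear least squares.

Exact selection of $x^*$ can be enforced by an explicit anchor or Tikhonov term with a vanishing coefficient (Halpern, 1967; Boţ et al., 2016). Multilayer Lookahead has no such term. Its rounds are all alike, and they fix every minimizer.

### 4.2 The Limit of Large Depth

**Theorem 1.** Fix $L$, $\gamma$ and the sequences $(\alpha_j),(k_j)$, and let
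$$\Sigma=\sum_{j\ge1}\Big(\frac1{\alpha_j}-1\Big)\pi_j .$$

(a) If $\Sigma=\infty$, then $B_n\to0$ for every smooth convex interpolation problem and every $x_0$.

(b) If $\Sigma<\infty$, then $\inf_nB_n>0$ for some problem on $\mathbb R^2$ with $m=1$ and quadratic growth.

For identical layers, $\Sigma=\infty$ if and only if $\alpha k\ge1$.

The series is closely related to (3). If we replace the survival probability $\pi_j$ by the mean $\mathbb EZ_j\ge\pi_j$, the $n$-th partial sum of $\Sigma$ becomes $c_n+1-\beta_n$. So the first-order coefficient must diverge for selection to occur. Its divergence is not sufficient: for $\alpha_j=1-2^{-j}$ and $k_j=3$, we have $c_n\to\infty$ but $\Sigma\le\sum_j(1-\alpha_j)=1$.

The mechanism is as follows. The net displacement of the method is $-\gamma\beta_n$ times the sum of all gradients it evaluates. When $\Sigma=\infty$, most of this progress comes from fast weights that have run far ahead and lie very near $\mathcal C$. Our main lemma shows that a step taken at distance $d$ from $\mathcal C$ adds at most $\beta_nd^2$ to the squared selection error.

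**Theorem 2.** Assume (2) and let $\rho=\sqrt{1-\gamma\nu}$. For all parameters, all $n$ and all $p\in[1,2]$,
$$B_n\le\tfrac54\,D\,W_{n,p}(\rho)^{1/p}.$$

### 4.3 Comparing the Three Regimes

Consider identical layers. If $\alpha k>1$, let $q\in(0,1)$ be the extinction probability, that is, the solution of $q=1-\alpha+\alpha q^k$. Define
$$\mu(p)=\alpha\sum_{i=0}^{k-1}q^{ip},\qquad \sigma=\min_{1\le p\le2}\mu(p)^{1/p}.$$
We have $\mu(1)=1$ and $\mu(2)=\frac{1+q^k}{1+q}<1$, so $\sigma<1$.

Fix $L,\nu,\gamma$. Let $\bar B_n$ be the supremum of $B_n/D$ over all dimensions, all problems satisfying (2), and all $x_0\notin\mathcal C$.

**Theorem 3.** With constants depending only on $\alpha,k,L,\nu,\gamma$:

(a) If $\alpha k<1$, then $\bar B_n=\Theta(1)$.

(b) If $\alpha k=1$, then $\bar B_n=\Theta(n^{-1/2})$.

(c) If $\alpha k>1$, then $\sigma^ne^{-O(\sqrt n)}\le\bar B_n\le O(\sigma^n)$.

The lower bounds already hold for gradient descent in two dimensions.

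Thus the exact exponential rate $\sigma$ depends only on the wrapper. The learning rate, the condition number, the dimension and the sampling noise do not affect it.

### 4.4 Non-Convex Losses

Let $\mathcal M\subset\mathbb R^N$ be a $C^2$ submanifold without boundary that is closed as a set. In this subsection, $d$ and $P$ refer to $\mathcal M$. We assume that:

- every $x$ with $d(x)<\tau$ has a unique nearest point $Px\in\mathcal M$;
- $f$ has an $L_2$-Lipschitz Hessian on $\{d<\tau\}$, and $\nabla f=0$ on $\mathcal M$;
- at each point of $\mathcal M$, the eigenvalues of $\nabla^2f$ on the normal space lie in $[\nu,L]$, with $\nu>0$.

**Theorem 4.** Use identical layers with $\alpha k>1$ around gradient descent with $\gamma\le1/L$. There are $\delta,C>0$, independent of $n$ and $N$, such that whenever $d(x_0)\le\delta$, the outer weights converge to a point $y^{(n)}\in\mathcal M$ with
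$$\|y^{(n)}-Px_0\|\le C\Big(\frac{1+q^k}{1+q}\Big)^n d(x_0)^2 .$$
For $f(z,u)=\frac12(2+\sin z)u^2$ and $\gamma<1/3$, this bound is attained up to a constant factor.

## 5 EXAMPLES

**Maximum margin.** For linearly separable data, let $a_i$ be the $i$-th input multiplied by its label. Take $f_i(x)=\frac12(1-\langle a_i,x\rangle)_+^2$ and $x_0=0$. Then $x^*$ is the hard-margin support vector machine, and (2) holds by Hoffman's (1952) error bound. For $\alpha k>1$, Multilayer Lookahead around unregularized constant-step SGD converges to within $O(\sigma^n)$ of it in expectation.

**Numerical values.** The GAN experiments of Pushkin and Barba use $(\alpha,k)=(0.5,5)$. For these values $q\approx0.519$, the optimal $p$ is $2$, $\sigma\approx0.83$ and $\mu(2)\approx0.68$. For $(\alpha,k)=(0.8,5)$, the optimal $p$ is about $1.8$, so the minimization over $p$ cannot be dropped.

## 6 CONCLUSION

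On smooth convex interpolation problems, the implicit regularization of Multilayer Lookahead has a simple limit. With identical layers and $\alpha k\ge1$, it becomes minimization of the distance to the initialization among all solutions. The threshold and the rates are those of a branching process attached to the synchronization schedule.

These results describe a bias and do not offer a fast way to compute $x^*$, since one round costs $k^n$ gradients. The stochastic results need interpolation, and the non-convex result is local. We have not tested whether the effect explains the gains observed on neural networks.

## References

- E. Asplund. Čebyšev sets in Hilbert space. *Trans. AMS* 144, 1969.
- K. Athreya and P. Ney. *Branching Processes*. Springer, 1972.
- R. Boţ, E. Csetnek and D. Meier. Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces. arXiv:1609.01627, 2016.
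- T. Chavdarova, M. Pagliardini, S. Stich, F. Fleuret and M. Jaggi. Taming GANs with Lookahead-Minmax. arXiv:2006.14567, 2020.
- A. Dauber, M. Feder, T. Koren and R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. arXiv:2003.06152, 2020.
- H. Federer. Curvature measures. *Trans. AMS* 93, 1959.
- B. Halpern. Fixed points of nonexpanding maps. *Bull. AMS* 73, 1967.
- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.
- K. Li and Y. Lei. Generalization and optimization of SGD with Lookahead. arXiv:2509.15776, 2025.
- R. Lyons. A simple path to Biggins' martingale convergence for branching random walk. In *Classical and Modern Branching Processes*, 1997.
- S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.
- T. Pethick, W. Xie and V. Cevher. Stable nonconvex-nonconcave training via linear interpolation. *NeurIPS*, 2023.
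- D. Pushkin and L. Barba. Multilayer Lookahead: a nested version of Lookahead. arXiv:2110.14254, 2021.
- S. Smith, B. Dherin, D. Barrett and S. De. On the origin of implicit regularization in stochastic gradient descent. arXiv:2101.12176, 2021.
- A. Suggala, A. Prasad and P. Ravikumar. Connecting optimization and regularization paths. *NeurIPS*, 2018.
- G. Vardi and O. Shamir. Implicit regularization in ReLU networks with the square loss. *COLT*, 2021.
- M. Zhang, J. Lucas, G. Hinton and J. Ba. Lookahead optimizer: k steps forward, 1 step back. arXiv:1907.08610, 2019.
- P. Zhou, H. Yan, X.-T. Yuan, J. Feng and S. Yan. Towards understanding why Lookahead generalizes better than SGD and beyond. *NeurIPS*, 2021.

## A MISSING PROOFS

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of the depth, the level and the time.

### A.1 Auxiliary Lemmas

For $c\in\mathcal C$ we have $f_i(c)=0$ and $\nabla f_i(c)=0$. By smoothness and convexity, $\langle\nabla f_i(x),x-c\rangle$ is at least $\frac1L\|\nabla f_i(x)\|^2$, and also at least $f_i(x)+\frac1{2L}\|\nabla f_i(x)\|^2$. Since $\gamma\le1/L$, every inner step satisfies
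$$\langle x-x^+,x^+-c\rangle\ge0,\quad\text{equivalently}\quad\|x^+-c\|^2+\|x-x^+\|^2\le\|x-c\|^2, \tag{4}$$
$$\|x^+-c\|^2\le\|x-c\|^2-2\gamma f_i(x). \tag{5}$$
In particular, no block increases the distance to any point of $\mathcal C$. All iterates therefore stay in the ball $\mathcal B=\{x:\|x-x^*\|\le D\}$.

**Lemma 5.** If $\psi$ is convex and a $j$-block maps $x$ to $y$, then
$$\psi(y)-\psi(x)\le\beta_j\sum_t\big(\psi(x_t^+)-\psi(x_t)\big),$$
where the sum runs over the inner steps of the block. Equality holds if $\psi$ is affine.

*Proof.* The case $j=0$ is trivial. For $j\ge1$, convexity gives $\psi(y)-\psi(x)\le\alpha_j(\psi(x')-\psi(x))$. Telescope the right side over the $k_j$ sub-blocks and apply induction. ∎

The next lemma is a mean-square form of the linear-rate recursion of Pushkin and Barba (2021, Appendix A.3).

**Lemma 6.** Let $\varphi\ge0$ be convex, and suppose $\mathbb E\varphi(x^+)^2\le\rho^2\varphi(x)^2$ for all $x\in\mathcal B$. Then for $p\in[1,2]$,
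$$\beta_n\sum_{t\ge0}\mathbb E\varphi(x_t)^p\le W_{n,p}(\rho)\,\varphi(x_0)^p.$$

*Proof.* We show by induction that a $j$-block from $x\in\mathcal B$ to $y$ satisfies $\|\varphi(y)\|_{L^2}\le\rho_j\varphi(x)$. Conditioning successively on the sub-blocks gives $\|\varphi(x')\|_{L^2}\le\rho_{j-1}^{k_j}\varphi(x)$. Convexity and Minkowski's inequality then give the factor $1-\alpha_j+\alpha_j\rho_{j-1}^{k_j}=\rho_j$.

The digit decomposition of $t$ now yields $\|\varphi(x_t)\|_{L^p}\le\|\varphi(x_t)\|_{L^2}\le w_t\varphi(x_0)$. Take $p$-th powers and sum. ∎

**Lemma 7.** Let $\rho\in(0,1)$.

(a) The sequence $W_{n,2}(\rho)$ is nonincreasing. It tends to $0$ if and only if $\Sigma=\infty$.

(b) For identical layers with $\alpha k=1$,
$$1-\rho_j=\frac2{(k-1)j}+O\Big(\frac{\log j}{j^2}\Big),\qquad W_{n,2}\asymp\frac1{n+1},\qquad V_{n,2}\asymp\frac1{(n+1)^2}.$$

(c) For identical layers with $\alpha k>1$, we have $\sum_j|\rho_j-q|<\infty$ and $V_{n,p}\asymp W_{n,p}\asymp\mu(p)^n$ for $p\in[1,2]$.

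*Proof.* (a) Substituting $1-\rho_j=\alpha_j(1-\rho_{j-1}^{k_j})$ in (1) gives
$$(1-\rho^2)W_{n,2}=\prod_{j=1}^n\frac{1+\rho_{j-1}^{k_j}}{1+\rho_j}=\prod_{j=1}^n\Big(1-\frac{(\alpha_j^{-1}-1)(1-\rho_j)}{1+\rho_j}\Big). \tag{6}$$
Each factor lies in $[\frac12,1]$. Since $1-\rho_j=\mathbb E(1-\rho^{Z_j})$, we have $(1-\rho)\pi_j\le1-\rho_j\le\pi_j$. So the product tends to zero exactly when $\Sigma=\infty$.

(b) The first assertion is a form of Kolmogorov's estimate (see Athreya and Ney, 1972). The numbers $e_j=1-\rho_j$ satisfy $e_{j+1}=\frac1k(1-(1-e_j)^k)$. They decrease to $0$, and
$$\frac1{e_{j+1}}=\frac1{e_j}+\frac{k-1}2+O(e_j).$$
This gives first $e_j=O(1/j)$, and then $1/e_j=\frac{(k-1)j}2+O(\log j)$. The $j$-th factor in (6) is therefore $1-\frac1j+O(j^{-2}\log j)$. This proves the estimate for $W_{n,2}$, and the one for $V_{n,2}$ follows from (1).

(c) The map $g(x)=1-\alpha+\alpha x^k$ is increasing and strictly convex on $[0,1]$, with fixed points $q$ and $1$. Hence $\rho_j\to q$, and the convergence is geometric because $g'(q)<1$. Substitute in (1). ∎

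### A.2 Main Lemma

**Lemma 8 (Main lemma).** Suppose that $y_r\to y^{(n)}\in\mathcal C$, and let $\Delta=\|y^{(n)}-x^*\|$. Then
$$\Delta^2\le\beta_n\sum_{t\ge0}\big(d(x_t)^2-d(x_t^+)^2\big), \tag{7}$$
and, for every $s>0$,
$$2s\Delta-s^2\le\beta_n\sum_{t\ge0}\min\{d(x_t)^2,\ 2s\,d(x_t)\}. \tag{8}$$

*Proof.* Translate so that $x^*=0$. Consider Asplund's (1969) function
$$\psi(x)=\|x\|^2-d(x)^2=\max_{c\in\mathcal C}\big(2\langle x,c\rangle-\|c\|^2\big).$$
It is convex, with $\psi(x_0)=0$ and $\psi(y^{(n)})=\Delta^2$. Since $\|x^+\|\le\|x\|$, we have $\psi(x^+)-\psi(x)\le d(x)^2-d(x^+)^2$. Summing Lemma 5 over the rounds proves (7).

For (8), use the truncated convex function
$$\psi_s(x)=\max_{c\in\mathcal C,\ \|c\|\le s}\big(2\langle x,c\rangle-\|c\|^2\big).$$
Since $0\le\psi_s\le\psi$, we have $\psi_s(x_0)=0$. Also $\psi_s(y^{(n)})\ge2s\Delta-s^2$: take $c=y^{(n)}$ if $\Delta\le s$, and $c=sy^{(n)}/\Delta$ otherwise. By Lemma 5, it remains to prove
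$$\psi_s(x^+)-\psi_s(x)\le\min\{d(x)^2,\ 2s\,d(x)\}.$$

Let $v=x-x^+$, and let $c$ attain the maximum in $\psi_s(x^+)$. The left side is at most $-2\langle v,c\rangle$. Applying (4) at the point $Px$ gives
$$\|v\|^2+d(x^+)^2\le d(x)^2.$$
In particular, $-2\langle v,c\rangle\le2s\,d(x)$.

The point $c$ minimizes $\|x^+-c\|^2$ over $\mathcal C$ subject to $\|c\|^2\le s^2$, and Slater's condition holds at $0$. So, for some $\eta\ge0$, it minimizes $\|x^+-c\|^2+\eta\|c\|^2$ over $\mathcal C$. This means $c=P(\lambda x^+)$ with $\lambda=1/(1+\eta)$. As $d$ is convex and $d(0)=0$,
$$\|\lambda x^+-c\|=d(\lambda x^+)\le d(x^+).$$
Finally, (4) at the point $0$ gives $\langle v,x^+\rangle\ge0$. Therefore
$$-2\langle v,c\rangle\le2\langle v,\lambda x^+-c\rangle\le2\|v\|\,d(x^+)\le d(x)^2.\qquad∎$$

### A.3 A Family of Hard Losses

Write $x=(z,u)\in\mathbb R^2$. Fix $s\in(0,1]$, and let $\mathcal C=[s,\infty)\times\{0\}$ and $b=(L-\nu)/2$. Define
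$$F_s(x)=\frac\nu2d(x)^2+bs\big(H_s(x)-z\big),\qquad H_s(x)=\begin{cases}\|x\|,&\|x\|\ge s,\\[2pt] \dfrac{\|x\|^2+s^2}{2s},&\|x\|<s.\end{cases}$$
The shifted Huber function $H_s$ is convex and $\frac1s$-smooth. It satisfies $H_s(x)\ge z$, with equality on $\mathcal C$. So $F_s$ is convex and $L$-smooth, has zero set $\mathcal C$, and satisfies (2).

Start at $x_0=(s,1)$, so that $x^*=(s,0)$ and $D=1$. On the convex region $\{z\ge s,\ u>0\}$, a gradient step is
$$z^+=z+\gamma bs\Big(1-\frac z{\|x\|}\Big),\qquad u^+=\Big(1-\gamma\nu-\frac{\gamma bs}{\|x\|}\Big)u .$$
Thus $\rho^-u\le u^+\le\rho^+u$, where $\rho^-=1-\gamma(\nu+b)>0$ and $\rho^+=1-\gamma\nu$. The region is invariant. By induction, a $j$-block multiplies $u$ by a factor in $[\rho_j^-,\rho_j^+]$, so
$$w_t(\rho^-)\le u_t\le w_t(\rho^+). \tag{9}$$

The identity $1-\frac z{\|x\|}=\frac{u^2}{\|x\|(\|x\|+z)}$ gives, for $p\in[1,2]$,
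$$\frac{u^2}{2(z+u)^2}\le1-\frac z{\|x\|}\le\min\Big\{1,\frac{u^2}{s^2}\Big\}\le\Big(\frac us\Big)^p .$$
Apply Lemma 5 to the linear function $z$. The left inequality gives
$$B_n\ge\frac{\gamma bs}2\,\beta_n\sum_{t\ge0}\frac{u_t^2}{(z_t+u_t)^2}. \tag{10}$$

Since $\gamma b\le1$, the right inequality shows that a $j$-block started at $(z,u)$ increases $z$ by at most $s^{1-p}u^pV_{j,p}$, where $V_{j,p}=V_{j,p}(\rho^+)$. Put $U_j=\prod_{i=j}^{n-1}(\rho_i^+)^{t_i}$, with $U_n=1$. For $j<n$, the $t_j$ blocks of level $j$ that lead to $x_t$ all start with $u\le U_{j+1}$. For identical layers we obtain
$$u_t\le U_0,\qquad z_t\le s+s^{1-p}\Big(t_nV_{n,p}+k\sum_{j=0}^{n-1}U_{j+1}^pV_{j,p}\Big). \tag{11}$$

### A.4 Proofs of the Stated Results for Convex Losses

**Proof of Claim 1.** Lemma 5 with $\psi=\|\cdot-x^*\|^2$, together with (5), gives $2\gamma\beta_n\sum_t\mathbb Ef(x_t)\le D^2$. Since $y_r=x_{rK_n}$, we have $f(y_r)\to0$ almost surely. So $(y_r)$ has a cluster point in $\mathcal C\cap\mathcal B$. The distance from $y_r$ to that point is nonincreasing, so the whole sequence converges to it. ∎

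**Proof of Theorem 1.** (a) Fix $\varepsilon\in(0,D)$, and consider the convex function $\varphi=(d-\varepsilon)_+$. By compactness, there is $\kappa\in(0,1)$ such that $2\gamma f\ge\kappa D^2$ on $\mathcal B\cap\{d\ge\varepsilon\}$.

At a point $x$ of this set, the sampled index satisfies $f_i(x)\ge f(x)$ with probability at least $1/m$. In that event (5) gives $d(x^+)^2\le(1-\kappa)d(x)^2$, and hence $\varphi(x^+)^2\le(1-\kappa)\varphi(x)^2$. No step increases $\varphi$, and $\varphi$ vanishes on the rest of $\mathcal B$. So Lemma 6 applies with $\rho^2=1-\kappa/m$, which does not depend on $n$.

Every step satisfies
$$d(x)^2-d(x^+)^2\le4\varepsilon\big(d(x)-d(x^+)\big)+4\varphi(x)^2.$$
Indeed, the first term on the right suffices if $d(x)\le2\varepsilon$, and the second suffices otherwise. Lemma 5 with $\psi=d$ gives $\beta_n\sum_t(d(x_t)-d(x_t^+))\le D$. From (7) and Lemma 6,
$$B_n^2\le\mathbb E\Delta^2\le4\varepsilon D+4D^2W_{n,2}(\rho).$$
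Let $n\to\infty$, using Lemma 7(a), and then let $\varepsilon\to0$.

(b) Use $F_1$ with $\nu=L/2$. The iterates stay in $\mathcal B$, so $z_t+u_t\le3$. By (9) and (10),
$$B_n\ge\frac{\gamma b}{18}W_{n,2}(\rho^-).$$
By Lemma 7(a), this is bounded away from zero.

Now take identical layers. If $\alpha k<1$, then $\pi_j\le(\alpha k)^j$, so $\Sigma<\infty$. If $\alpha k\ge1$, then $W_{n,2}\to0$ by Lemma 7(b,c), so $\Sigma=\infty$. ∎

**Proof of Theorem 2.** By (2) and (5), $\mathbb Ed(x^+)^2\le(1-\gamma\nu)d(x)^2$. Also $\min\{d^2,2sd\}\le(2s)^{2-p}d^p$. Taking expectations in (8) and applying Lemma 6 with $\varphi=d$ gives
$$2sB_n-s^2\le(2s)^{2-p}D^pW_{n,p}(\rho).$$
Choose $2s=D\,W_{n,p}(\rho)^{1/p}$. The right side becomes $4s^2$, so $B_n\le\frac52s$. ∎

**Proof of Theorem 3.** Part (a) follows from Claim 1 and the proof of Theorem 1(b), which works for every $\nu<L$. The upper bounds in (b) and (c) follow from Theorem 2 and Lemma 7. For the lower bounds, we use $F_s$ and estimate (10) at a random time $t$. The hidden constants do not depend on $s$.

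*Lower bound in (b).* Take $s=n^{-1/2}$ and $p=2$. Let $t$ be uniform on $\{0,\dots,nk^n-1\}$, so that its digits are independent and uniform. Since $\alpha=1/k$, formula (1) gives $\mathbb EU_j^2=V_{n,2}/V_{j,2}$. By (11) and Lemma 7(b),
$$\mathbb E(z_t+u_t)\le s+\frac{V_{n,2}}s\Big(n+k\sum_{j<n}\frac{V_{j,2}}{V_{j+1,2}}\Big)+V_{n,2}^{1/2}\lesssim s.$$
By (9) and the same lemma,
$$\mathbb E\log u_t\ge n\log\rho_n^-+\frac{k-1}2\sum_{j<n}\log\rho_j^-\ge-\log n-O(1).$$
Since $\beta_n\cdot nk^n=n$, inequality (10) and Jensen's inequality give
$$B_n\gtrsim sn\,\mathbb E\frac{u_t^2}{(z_t+u_t)^2}\ge sn\,\frac{\exp(2\,\mathbb E\log u_t)}{\big(\mathbb E(z_t+u_t)\big)^2}\gtrsim\frac1{ns}=n^{-1/2}.$$

*Lower bound in (c).* We use an exponential change of measure, as in the theory of branching random walks (Lyons, 1997). Let $\Lambda=\log\mu$, and let $p$ minimize $\Lambda(p)/p$ on $[1,2]$. Since $\Lambda(1)=0>\Lambda(2)$, we have $p>1$. First-order optimality gives
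$$\Lambda'(p)\le\log\sigma,\qquad(2-p)\big(\Lambda'(p)-\log\sigma\big)=0. \tag{12}$$

Take $s=\sigma^n$ and $t_n=0$. Draw $t_0,\dots,t_{n-1}$ independently, with $\Pr(t_j=i)=\alpha q^{ip}/\mu(p)$ for $0\le i<k$. Then $\mathbb E[t_j\log q]=\Lambda'(p)$. Writing $v_t=q^{t_0+\dots+t_{n-1}}$, the probability of a given $t$ is $\alpha^n(v_t/s)^p$. Let
$$G=\max_{0\le j\le n}\ \sum_{i=j}^{n-1}(t_i\log q-\log\sigma)\ \ge0 .$$
By (12), this is the maximum of a random walk whose steps are bounded and have nonpositive mean. Centering the steps and applying Doob's $L^2$ inequality gives $\mathbb EG=O(\sqrt n)$.

The digits are bounded, so Lemma 7(c) yields
$$u_t\gtrsim v_t,\qquad U_j\lesssim\sigma^{n-j}e^G,\qquad V_{j,p}\lesssim\sigma^{pj}.$$
By (11), $z_t+u_t\lesssim nse^{2G}$. Substituting in (10) and applying Jensen's inequality,
$$B_n\gtrsim\frac s{n^2}\,\mathbb E\Big[\Big(\frac{v_t}s\Big)^{2-p}e^{-4G}\Big]\ge\frac s{n^2}\exp\Big(n(2-p)\big(\Lambda'(p)-\log\sigma\big)-4\,\mathbb EG\Big).$$
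By (12), the right side is $\sigma^ne^{-O(\sqrt n)}$. ∎

### A.5 Proof of Theorem 4

We use three facts from Federer (1959, Theorem 4.8). Let $v$ be normal to $\mathcal M$ at $a$.

- (F1) $|\langle v,a'-a\rangle|\le\|v\|\,\|a'-a\|^2/(2\tau)$ for every $a'\in\mathcal M$.
- (F2) $P(a+v)=a$ if $\|v\|<\tau$.
- (F3) $P$ is $2$-Lipschitz on $\{d\le\tau/2\}$.

The following lemma replaces convexity at the synchronization steps.

**Lemma 9.** Let $a=Px$, $a'=Px'$ and $y=(1-\alpha)x+\alpha x'$. Suppose that $d(x)$, $d(x')$ and $\|a'-a\|$ are at most $h\le\tau/12$. Then, with $Q=\frac2\alpha\sqrt{3/\tau}$,
$$d(y)\le(1-\alpha)d(x)+\alpha d(x')+\|a'-a\|,\qquad\|Py-a\|\le\alpha(1+Q\sqrt h)\|a'-a\|.$$

*Proof.* The first bound follows from $d(y)\le\|y-a\|$. In particular, $d(y)\le2h$.

Let $c=Py$ and $\bar a=(1-\alpha)a+\alpha a'$, and let $\ell$ be the diameter of $\{a,a',c\}$. We can write $c-\bar a$ in two ways:
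$$c-\bar a=(1-\alpha)(c-a)+\alpha(c-a')=(1-\alpha)(x-a)+\alpha(x'-a')-(y-c).$$
By (F1), a unit normal at any of the three points has inner product at most $\ell^2/\tau$, in absolute value, with the difference of any two of them. Taking the inner product of the two expressions gives
$$\|c-\bar a\|^2\le3h\ell^2/\tau\le\ell^2/4.$$
Since $\ell\le\|a'-a\|+\|c-\bar a\|$, we get $\ell\le2\|a'-a\|$. Hence $\|c-a\|\le(\alpha+2\sqrt{3h/\tau})\|a'-a\|$. ∎

**Choice of constants.** Write $\mu=\mu(2)$, $g(\theta)=1-\alpha+\alpha\theta^k$ and $M_p(\theta)=\alpha\sum_{i<k}\theta^{ip}$. Fix $\theta_0\in(\max\{q,1-\gamma\nu\},1)$, and let $\lambda_0=\frac{g(\theta_0)-q}{\theta_0-q}<1$. Fix $\lambda\in(\max\{\lambda_0,\mu\},1)$, and put
$$\theta_j=q+(\theta_0-q)\lambda^j,\qquad\eta=(\lambda-\lambda_0)(\theta_0-q)\in(0,1).$$
Convexity of $g$ gives $g(\theta_j)+\eta\lambda^j\le\theta_{j+1}$.

Let $\Gamma_j=\gamma L_2\prod_{i<j}M_2(\theta_i)$. Since $\sum_j(\theta_j-q)<\infty$, we have $\Gamma_j\le\Gamma\mu^j$ for a constant $\Gamma$. Define
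$$\kappa=\max_{\theta\in[q,\theta_0]}\frac{M_{5/2}(\theta)}{M_2(\theta)}<1,\qquad A=\frac{2Q}{1-\kappa},\qquad\omega(h)=h^2(1+A\sqrt h).$$
Choose $\delta\le\tau/12$ so small that
$$A\sqrt\delta\le1,\qquad 2k\Gamma\delta\le\eta,\qquad 1-\gamma\nu+\tfrac12\gamma L_2\delta\le\theta_0.$$

**Induction over the layers.** Let $S_j$ be the map computed by a $j$-block. We claim that whenever $h=d(x)\le\delta$,
$$d(S_jx)\le\theta_jh,\qquad\|PS_jx-Px\|\le\Gamma_j\,\omega(h). \tag{13}$$

For $j=0$, write $x=a+v$ with $a=Px$. Taylor's formula gives
$$S_0x=a+(I-\gamma\nabla^2f(a))v+e,\qquad\|e\|\le\tfrac12\gamma L_2h^2.$$
The Hessian at $a$ is symmetric and vanishes on the tangent space. So $(I-\gamma\nabla^2f(a))v$ is normal at $a$, with norm at most $(1-\gamma\nu)h$. The first bound in (13) follows from the choice of $\delta$. The second follows from (F2) and (F3).

Assume (13) for $j$. Let $x'=S_j^kx$, $a=Px$ and $a'=Px'$. Then $d(x')\le\theta_j^kh$, and
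$$\|a'-a\|\le\Gamma_j\sum_{i<k}\omega(\theta_j^ih)\le2k\Gamma\mu^jh^2\le\eta\lambda^jh.$$
Lemma 9 applies. It gives $d(S_{j+1}x)\le(g(\theta_j)+\eta\lambda^j)h\le\theta_{j+1}h$, and
$$\begin{aligned}\|PS_{j+1}x-a\|&\le\Gamma_jM_2(\theta_j)\,h^2(1+A\kappa\sqrt h)(1+Q\sqrt h)\\&\le\Gamma_{j+1}h^2\big(1+(A\kappa+2Q)\sqrt h\big)=\Gamma_{j+1}\omega(h).\end{aligned}$$
This proves (13).

Applying (13) to successive rounds gives $d(y_r)\le\theta_0^r\,d(x_0)$ and
$$\sum_r\|Py_{r+1}-Py_r\|\le\frac{2\Gamma}{1-\theta_0^2}\,\mu^n\,d(x_0)^2.$$
So the outer weights converge to a point of $\mathcal M$, and the stated bound holds.

**Sharpness.** For $f=\frac12(2+\sin z)u^2$, we have $\mathcal M=\{u=0\}$ and
$$z^+=z-\tfrac\gamma2u^2\cos z,\qquad u^+=\big(1-\gamma(2+\sin z)\big)u.$$
Start at $(0,h)$. As in (9), $h\,w_t(1-3\gamma)\le u_t\le h\,w_t(1-\gamma)$.

By Lemmas 5 and 7(c), a $j$-block started at $(z,u)$ changes $z$ by $O(\mu^ju^2)$. Each round contracts $u$ by a factor at most $\max\{q,1-\gamma\}$. Summing over the blocks that lead to $x_t$ gives $|z_t|=O(h^2)$, uniformly in $n$ and $t$. For small $h$ we therefore have $\cos z_t\ge\frac12$ throughout the run, and Lemma 5 gives
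$$\|y^{(n)}-Px_0\|\ge\tfrac\gamma4\,h^2\,W_{n,2}(1-3\gamma)\gtrsim\mu^nh^2.\qquad∎$$
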